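\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\NNmean}{\textsc{NN}_{\textsc{mean}}}
\newcommand{\NNsum}{\textsc{NN}_{\textsc{sum}}}
\newcommand{\NNmax}{\textsc{NN}_{\textsc{max}}}

\title{On the Rigidity of Lipschitz Continuous Set Aggregation:\\ Sharp Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean, sum and max aggregation functions are Lipschitz continuous with respect to the earth mover's distance (EMD), the matching distance and the Hausdorff distance, respectively.
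Many learnable alternatives, such as recurrent and tree-structured aggregators, have been proposed.
We determine how far such an alternative can depart from the standard aggregator if the function it computes has the same kind of stability.
Suppose that a function of $n$ points in a convex set of unit diameter is $1$-Lipschitz for EMD and is computed by an arbitrary tree of continuous operations with $m$-dimensional states.
We prove that it is uniformly within $O((m\log n)^4/n)$ of a mean-pooling model with $m$ Lipschitz features.
If the tree computes the function only up to error $\eta\ge m/n$, the bound is $O(m^2(\log n)^{5/2}\sqrt{\eta})$.
Neither bound depends on the dimension of the points, and the rates $1/n$ and $\sqrt\eta$ are optimal up to logarithms, already for $m=2$.
For the matching distance, where functions can vary by $n$, exact computation forces sum pooling up to an additive error $O((m\log n)^4)$.
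The analogous statement for the Hausdorff distance is false: there is a stable associative aggregator that max pooling cannot approximate without exponentially many features.
\end{abstract}

\section{Introduction}

A neural network for point clouds, documents or graph neighborhoods must at some stage compress a multiset of vectors into one vector.
The standard models transform each element separately and then take a sum, a mean or a maximum~\cite{zaheer,qi}.
Performance depends on this choice, so it is natural to try to learn the aggregator as well.
Recurrent networks regularized towards permutation invariance~\cite{cohen} and learnable commutative monoids~\cite{ong} are two ways of doing so.
They outperform fixed aggregators on tasks such as parity and the second minimum.

Nikolentzos and Skianis~\cite{source} compare aggregators through their stability.
They pair the mean with the earth mover's distance (EMD), the sum with the matching distance, and the maximum with the Hausdorff distance, and they show that each aggregator is Lipschitz continuous for its partner.
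They recommend identifying the distance that suits the task and then using the corresponding aggregator.
This recommendation selects from a short list, and it leaves open whether a different aggregator, perhaps a learned one, could be equally stable and compute much more with a state of the same size.
Settling this requires a converse to their results.

In this paper we prove the converse for two of the three distances, with optimal rates, and we disprove it for the third.
The competitor may be any tree of continuous operations whose intermediate states have $m$ coordinates.
It may have any depth and a different operation at each node, and its operations need not be commutative, associative or Lipschitz.
If it computes a function that is Lipschitz for EMD, then mean pooling \emph{of the same width $m$} computes that function, up to the effect of changing $O((m\log n)^4)$ of the $n$ elements.
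The same holds for the matching distance and sum pooling.
If the competitor is only accurate to within $\eta$, the error of pooling is of order $\sqrt\eta$, and this square root is unavoidable.
For the Hausdorff distance, a different aggregator can be exponentially more compact than max pooling.
Table~\ref{tab:summary} collects these statements.

The bounds hold for every input, at every finite cardinality, and independently of the dimension $d$ of the elements.
They are therefore informative when $n$ is polynomial in $m$ and $d$ is arbitrarily large.
In that regime a multiset does not fill its domain, its elements may all be far apart, and one cannot pass to a limiting distribution.
The closest earlier results are the classical characterizations of scalar associative means and the reductions from streaming algorithms with deletions to linear sketches.
We compare with them in Appendix~\ref{app:related}.

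\begin{table}[t]
\caption{Summary of the results. A $1$-Lipschitz function on a convex domain of unit diameter is computed by a tree network of fixed width $m$. The entries give the uniform error of the corresponding pooling model of width $m$. The symbol $\tilde O$ hides powers of $m$ and $\log n$, and nothing depends on $d$. The four upper bounds are tight up to logarithms for $m=2$.}
\label{tab:summary}
\centering\small
\begin{tabular}{llll}
\toprule
Distance & Pooling & Exact network & Network with error $\eta$\\
\midrule
EMD & \textsc{mean} & $\tilde O(1/n)$ & $\tilde O(\sqrt{\eta})$ for $\eta\ge 1/n$\\
Matching & \textsc{sum} & $\tilde O(1)$ & $\tilde O(\sqrt{\eta n})$ for $\eta\ge 1$\\
Hausdorff & \textsc{max} & \multicolumn{2}{l}{can be $\ge 1/32$ for $m=2$, even with pooling width $o(n/\log n)$}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}
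Throughout, $\Omega\subset\R^d$ is a compact convex set of Euclidean diameter at most $1$, and $n\ge2$ and $m\ge1$ are integers.
Other diameters and Lipschitz constants are handled by rescaling.
We write $\cS_n(\Omega)$ for the multisets of exactly $n$ elements of $\Omega$, and $\cS_{\le n}(\Omega)$ for the nonempty multisets of at most $n$ elements.
We identify a multiset with its multiplicity function.
Thus $X+Y$ is the union with multiplicities, $j\cdot x$ consists of $j$ copies of $x$, and $X\le Y$ means that $X$ is contained in $Y$.
A tuple is identified with its multiset when the order is irrelevant.
Logarithms are to base $2$, $t^+=\max(t,0)$, and all constants in $O(\cdot)$ are absolute.

\subsection{Aggregation Functions}
Given a feature map $\phi\colon\Omega\to\R^m$ and a readout $\rho\colon\R^m\to\R$, the pooling models of width $m$ are
\[
\NNmean(X)=\rho\Big(\frac1{|X|}\sum_{x\in X}\phi(x)\Big),\qquad
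\NNsum(X)=\rho\Big(\sum_{x\in X}\phi(x)\Big),\qquad
\NNmax(X)=\rho\Big(\max_{x\in X}\phi(x)\Big),
\]
where the maximum is coordinatewise.
A model is \emph{normalized} if each coordinate of $\phi$ is $1$-Lipschitz and $\rho$ is $1$-Lipschitz for the $\ell_1$-norm.
In Euclidean norms this gives $\mathrm{Lip}(\rho)\,\mathrm{Lip}(\phi)\le m$ for the product used as a stability bound in~\cite{source}.
We compare these models with the following much larger class.

\begin{definition}
A \emph{tree network of width $m$} on $n$ inputs is a rooted binary tree whose $n$ leaves hold $x_1,\dots,x_n\in\Omega$, one input per leaf.
Each internal node holds a vector in $\R^m$ that is a continuous function of the contents of its two children.
This function may depend on the node.
The output is an arbitrary function of the vector at the root.
The network \emph{computes $F\colon\cS_n(\Omega)\to\R$ within $\eta$} if its output is within $\eta$ of $F(x_1,\dots,x_n)$ for all $(x_1,\dots,x_n)\in\Omega^n$.
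\end{definition}

A recurrent network with an $m$-dimensional state is a tree network whose internal nodes form a path.
A learnable commutative monoid is a tree network on a balanced tree.
The class also contains the three pooling models, top-$k$ pooling, softmax attention pooling with a fixed query, and concatenations of these, with the width equal to the number of stored coordinates.

\subsection{Distance Functions for Unordered Multisets}
We use the distances of~\cite{source}.
The \emph{earth mover's distance} $d_{\mathrm{EMD}}(X,Y)$ is the $1$-Wasserstein distance between the uniform distributions on $X$ and $Y$.
The \emph{Hausdorff distance} $d_H(X,Y)$ is the largest distance from an element of either multiset to the other multiset.
For $X=(x_1,\dots,x_p)$ and $Y=(y_1,\dots,y_q)$ with $p\ge q$, the \emph{matching distance} is
\[
d_M(X,Y)=d_M(Y,X)=\min_{\pi\in\mathfrak S_p}\Big[\sum_{i\le q}\|x_{\pi(i)}-y_i\|_2+\sum_{i>q}\|x_{\pi(i)}\|_2\Big].
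\]
On $\cS_n(\Omega)$ we have $d_H\le d_M=n\,d_{\mathrm{EMD}}\le n$, where the equality is shown in~\cite{source}.

\section{Rigidity of Lipschitz Continuous Set Aggregation}

\subsection{The Mean and Sum Aggregation Functions}
Our main result says that Lipschitz continuity for EMD leaves a narrow network almost no alternative to averaging.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:mean}
There is an absolute constant $C$ with the following property.
Let $F\colon\cS_n(\Omega)\to\R$ be $1$-Lipschitz for EMD, and suppose that a tree network of width $m$ computes $F$ within $\eta$.
Then there is a normalized $\NNmean$ of width $m$ such that $|F(X)-\NNmean(X)|\le\varepsilon$ for all $X\in\cS_n(\Omega)$, where
\begin{enumerate}[itemsep=0pt]
\item $\varepsilon=C\,(m\log n)^4/n$ if $\eta=0$;
\item $\varepsilon=C\,m^2(\log n)^{5/2}\sqrt{\eta+m/n}$ for arbitrary $\eta\ge0$.
\end{enumerate}
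\end{theorem}

The network in the hypothesis may be very badly conditioned, and when $\eta>0$ its output may depend on the order of the inputs.
The model in the conclusion is exactly invariant, and both of its components are Lipschitz.
By contraposition, a lower bound on the error of normalized mean pooling for a particular $F$ yields a lower bound for every tree network of the same width.

For the matching distance, one model serves all cardinalities up to $n$.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:sum}
Let $0\in\Omega$, and let $F\colon\cS_{\le n}(\Omega)\to\R$ be $1$-Lipschitz for the matching distance.
Suppose that a tree network of width $m$ computes the restriction of $F$ to $\cS_n(\Omega)$ within $\eta$.
Then there is a normalized $\NNsum$ of width $m$ with $\phi(0)=0$ such that $|F(X)-\NNsum(X)|\le\Delta$ for all $X\in\cS_{\le n}(\Omega)$, where, for an absolute constant $C$,
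\begin{enumerate}[itemsep=0pt]
\item $\Delta=C\,(m\log n)^4$ if $\eta=0$;
\item $\Delta=C\,m^2(\log n)^{5/2}\sqrt{(\eta+m)\,n}$ for arbitrary $\eta\ge0$.
\end{enumerate}
\end{theorem}

Such a function can vary by an amount of order $n$.
In the exact case, all but a polylogarithmic part of this variation is explained by $m$ sums.
Parity and the second minimum are consistent with the theorem because their range is bounded.
It was observed in~\cite{source} that bias terms can make $\NNsum$ fail to be Lipschitz for the matching distance.
The condition $\phi(0)=0$ removes this problem, and the model we obtain is $m$-Lipschitz on $\cS_{\le n}(\Omega)$.
Both theorems hold with the same proof for vector-valued $F$, if outputs are measured in the $\ell_\infty$-norm.

\subsection{The Max Aggregation Function}
The third pairing has no such converse.

\begin{theorem}[Proof in Appendix~\ref{app:max}]\label{thm:max}
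Let $\Omega$ be the ball of diameter $1$ in $\R^d$.
There is a function $F$ on the nonempty finite multisets in $\Omega$ that is $1$-Lipschitz for the Hausdorff distance and has the following properties.
\begin{enumerate}[itemsep=0pt]
\item For every $n$, a tree network of width $2$ computes $F$ exactly. So does a tree network of width $d^2+1$ whose merge operation, on the reachable states, is commutative, associative, idempotent and $2$-Lipschitz in each argument for the $\ell_\infty$-norm.
\item If $n\ge2^d$, then every $\NNmax$, with arbitrary $\phi$ and $\rho$, whose error on $\cS_n(\Omega)$ is less than $1/32$ has width at least $(2^d-1)/(2d+2)$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the Main Argument}
If $m+1$ groups of inputs are moved independently below one node of the tree, the Borsuk--Ulam theorem gives two configurations that this node cannot distinguish.
Since $F$ is symmetric, one can be exchanged for the other inside any multiset at little cost.
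We want to combine these exchanges as though they were linear equations.
However, an exchange is valid only when all of its elements are present, so common terms cannot be cancelled.
We also cannot take a fraction of an element, and we cannot afford a net of $\Omega$.

We handle this by sacrificing a few elements of the input to build a \emph{workspace}.
For any distribution of changes to the input, we find a workspace with $O(m\log^2n)$ counters such that a typical change is compensated by shifting each counter by at most one.
The exchanges involved need auxiliary elements at precise positions.
Moving these elements into place directly would cost too much.
We compensate those movements by a second workspace at a finer scale, and so on, which is how the rate $1/n$ arises.

Counters can be added and subtracted, and the Steinitz lemma orders the exchanges so that no counter overflows.
By duality, $F$ is then controlled by a family of additive features.
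A second use of the Borsuk--Ulam theorem shows that $m$ of these features approximately span the family.

\section{Tightness of the Bounds}
We test the two rates and the dependence on the width on three explicit examples.

\begin{proposition}[Proof in Appendix~\ref{app:tight}]\label{prop:tight}
There are absolute constants $c,C'>0$ such that in each of the following cases there exist $d$, $\Omega$ and a function $F\colon\cS_n(\Omega)\to\R$ that is $1$-Lipschitz for EMD and has the stated properties.
\begin{enumerate}[itemsep=0pt]
\item Let $n\ge2$ and $w\ge1$. A tree network of width $2$ computes $F$ exactly, and every normalized $\NNmean$ of width $w$ has error at least $1/(64n)$.
\item Let $C'/n^2\le\eta\le1/32$. A recurrent network of width $2$ computes $F$ within $\eta$, and every normalized $\NNmean$ of width $2$ has error at least $c\sqrt\eta$. Here $d=3$.
\item Let $m$ and $n$ be even and $w\ge1$. A recurrent network of width $m$ computes $F$ within $1/(4m)$, and every normalized $\NNmean$ of width $w$ has error at least $1/64$.
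\end{enumerate}
\end{proposition}

The first two items show that both rates in Theorem~\ref{thm:mean} are optimal up to logarithms.
The second identifies an advantage of recurrence.
After a short prefix, the network can discard a statistic that has become irrelevant and reuse the coordinate, which squares its error.
The third item, with $n=2m^2$, shows that the factor $m^2$ in Theorem~\ref{thm:mean}(2) cannot be replaced by $m^{\alpha}$ for any $\alpha<1/2$.
The examples transfer to Theorem~\ref{thm:sum}: translate $\Omega$ so that it contains $0$, multiply $F$ by $n$, and extend it to smaller multisets by padding with zeros.

\section{Conclusion and Discussion}
The guideline of~\cite{source} has different force for the three distances.
For EMD and the matching distance, the recommended aggregator competes with every tree network of the same width, and we have determined the optimal rates in the cardinality and in the accuracy.
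For the Hausdorff distance, a new aggregator can save an exponential factor in width, so this is where the search for alternatives to the standard aggregator has the most room.

Our results concern latent width.
They do not bound the size of the multi-layer perceptrons needed to represent $\phi$ and $\rho$, and they say nothing about training.
The exact bound is informative only when $n$ exceeds a constant multiple of $(m\log n)^4$, and we do not expect the powers of $m$ and $\log n$ to be optimal.
Architectures that read each element several times, such as self-attention, are not covered.
It is also open whether a moderately larger pooling width can improve $\sqrt\eta$ to $\eta$, up to factors polynomial in $m$ and $\log n$.

\appendix

\section{Related Work}\label{app:related}
The width needed for sum pooling to represent \emph{all} continuous functions of $n$ points in $\R^d$ is of order $nd$; see~\cite{wagstaff,syed}.
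Our question concerns one function at a time, at widths far below this threshold.
Cohen-Karlik et al.~\cite{cohen} separate recurrent networks from sum pooling by their numbers of neurons.
Ong and Veli\v{c}kovi\'c~\cite{ong} show that imitating one commutative monoid by another amounts to finding a suitable homomorphism.
Our theorems show that, for Lipschitz targets, a Lipschitz imitation by addition always exists up to a small error.

The Kolmogorov--Nagumo theorem characterizes quasi-arithmetic means among continuous, symmetric, strictly increasing means by an associativity axiom; see~\cite{mt} for the statement and extensions.
It concerns scalar states and exact identities at all cardinalities.
We allow vector states and approximation errors, work at one cardinality, and assume no monotonicity.

Ganguly~\cite{ganguly} and Li, Nguyen and Woodruff~\cite{lnw} reduce streaming algorithms that support deletions to linear sketches, using extremely long streams.
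Later work treats modular updates~\cite{hly} and streams of polynomial length~\cite{still}, while Kallaugher and Price~\cite{kp} prove separations for restricted streams.
These results measure memory in bits and use a finite universe.
Our inputs have no deletions, and their length is unrelated to the size of the domain.
Continuity of the states and Lipschitz continuity of the target compensate for this.

Several ingredients of the proof have well-known precedents.
The Borsuk--Ulam theorem is the standard tool for continuous bottlenecks~\cite{dhm,wagstaff,syed}, and Abelson~\cite{abelson} gave rank bounds for smooth ones.
The pigeonhole argument on subset sums in Lemma~\ref{lem:count} and the leave-one-out step in Lemma~\ref{lem:work} follow the pattern of the inference dimension method~\cite{klmz}.
Our use of the Steinitz lemma resembles that in~\cite{ew}.
The dyadic splitting is the usual estimate for quasi-linear maps~\cite{kalton}, and the choice of features is a maximal-volume argument~\cite{gt}.
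The network in Proposition~\ref{prop:tight}(3) is the weighted Misra--Gries algorithm~\cite{mg}.

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:mean} and~\ref{thm:sum}}\label{app:main}
We use two classical results.
\begin{itemize}[itemsep=0pt]
\item \emph{Borsuk--Ulam theorem}~\cite{matousek}. Every continuous map from $\Sigma=\{t\in\R^{m+1}:\|t\|_\infty=1\}$ to $\R^m$ takes the same value at some pair $t,-t$.
\item \emph{Steinitz lemma}~\cite{gs}. In a $k$-dimensional normed space, finitely many vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.
\end{itemize}
Both theorems follow from the next statement. For a map $\phi$ on $\Omega$ we write $\phi(X)=\sum_{x\in X}\phi(x)$.

\begin{proposition}\label{prop:master}
Let $o\in\Omega$. Let $f\colon\cS_n(\Omega)\to\R$ be $1$-Lipschitz for $d_M$ and computed within $E/2$ by a tree network of width $m$.
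Then there is a normalized pair $(\phi,\rho)$ of width $m$ with $\phi(o)=0$ and $|f(X)-\rho(\phi(X))|\le\Delta$ for all $X\in\cS_n(\Omega)$.
Here $\Delta=O((m\log n)^4)$ if $E=0$, and $\Delta=O(m^2(\log n)^{5/2}\sqrt{(E+m)n})$ in general.
\end{proposition}

For Theorem~\ref{thm:mean}, take $f=nF$ and $E=2\eta n$, and use the readout $z\mapsto\rho(nz)/n$.
For Theorem~\ref{thm:sum}, take $f=F$, $E=2\eta$ and $o=0$.
Adding copies of $0$ to $X$ changes neither $\phi(X)$ nor $F(X)$, since the two multisets are at matching distance zero.
So the bound extends from $\cS_n(\Omega)$ to $\cS_{\le n}(\Omega)$.

Since $f$ varies by at most $n$, a constant readout achieves $\Delta=n$. We may therefore assume $m\le n$.

\subsubsection{The cost of an exchange}
For multisets $A,B$ of the same size, define
\[
\omega(A,B)=\sup\big\{|f(A+Z)-f(B+Z)|:\ |Z|=n-|A|\big\},
\]
with $\omega(A,B)=0$ if $|A|>n$.
This is a pseudometric on the multisets of each size, and
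\begin{equation}\label{eq:omega}
\omega(A,B)\le d_M(A,B),\qquad \omega(A+Z,B+Z)\le\omega(A,B)\quad\text{for every multiset }Z.
\end{equation}
We use these properties without further mention.

\begin{lemma}\label{lem:bu}
Let $j\ge2$ and let $\Gamma\colon\Sigma\to\Omega^j$ be continuous.
Then there is $t\in\Sigma$, with some coordinate equal to $+1$, such that $\omega(\Gamma(t)+j\cdot o,\ \Gamma(-t)+j\cdot o)\le E$.
\end{lemma}

\begin{proof}
We may assume $2j\le n$.
Start at the root, and pass to the child with more leaves as long as the current node has at least $2j$ leaves.
We reach an internal node with $j'$ leaves, where $j\le j'<2j$.
Place $\Gamma(t)$ and $j'-j$ copies of $o$ on these leaves.
The vector at the node is continuous in $t$, so it is the same for some pair $t,-t$.
For any values at the other leaves, the two outputs coincide, and so the two values of $f$ differ by at most $E$.
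Now add $2j-j'$ further copies of $o$, and replace $t$ by $-t$ if necessary.
\end{proof}

\subsubsection{Construction of a workspace}
A \emph{move} of size $s$ and length at most $\gamma$ is a pair $g=(g^0,g^1)$ of tuples in $\Omega^s$ with $\|g^1_i-g^0_i\|_2\le\gamma$ for all $i$.
Its \emph{path} $g(\xi)$, $0\le\xi\le s$, goes from $g^0$ to $g^1$ by moving the $i$-th entry linearly while $\xi\in[i-1,i]$.
Thus $d_M(g(\xi),g(\xi'))\le\gamma|\xi-\xi'|$.
Its \emph{trace} is the multiset of the $3s$ points $g^0_i$, $g^1_i$ and $(g^0_i+g^1_i)/2$.

A \emph{workspace} $W$ consists of a list of moves $g_1,\dots,g_k$, called its \emph{counters}, and a multiset $Q$, called its \emph{reserve}.
For $c\in\{-1,0,1\}^k$ and a move $g$, put
\[
W[c]=Q+\sum_{i=1}^k\big((1-c_i)\cdot g_i^0+(1+c_i)\cdot g_i^1\big),\qquad
\mathrm{err}_W(g)=\min_c\ \omega\big(g^1+W[0],\ g^0+W[c]\big).
\]
Taking $c=0$ shows that $\mathrm{err}_W(g)\le s\gamma$.

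We first obtain a weaker property in which a few elements of the reserve may be displaced.
Fix $\gamma$.
We say that $W$ \emph{nearly spans} $g$ if there are $c\in\{-1,0,1\}^k$ and an \emph{auxiliary move} $a$ of size $m$ and length at most $\gamma/4$, with $a^1\le Q$, such that
\begin{equation}\label{eq:near}
\omega\big(g^1+W[0]-a^1+a^0,\ \ g^0+W[c]-a^1+a^0\big)\le2E+\gamma n^{-2}.
\end{equation}
This property is preserved, and $\mathrm{err}_W$ does not increase, when counters are added or the reserve is enlarged.
From now on, set
\[
K=\lceil16m\log n\rceil,\qquad R=\lceil9\log n\rceil,\qquad k=2KR=\Theta(m\log^2n).
\]

\begin{lemma}\label{lem:count}
Let $G_0,\dots,G_m$ be lists, each of $K$ moves of size $s\le n$ and length at most $\gamma$.
Then, for some $j$, some member of $G_j$ is nearly spanned by the following workspace.
Its counters are the other members of $G_j$.
Its reserve is the sum of the traces of all moves in the other lists, together with $(m+1)Ks$ copies of $o$.
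\end{lemma}

\begin{proof}
Write $G_i=(g_{i1},\dots,g_{iK})$, $S=Ks$ and $Z_0=(m+1)S\cdot o$.
For $v\in\{0,1\}^K$, let $G_i^v$ be the move of size $S$ from $(g_{il}^0)_{l\le K}$ to $(g_{il}^{v_l})_{l\le K}$.
For each choice of $v^{(0)},\dots,v^{(m)}\in\{0,1\}^K$, apply Lemma~\ref{lem:bu} to the concatenation $\Gamma(t)$ of the tuples $G_i^{v^{(i)}}(S(1+t_i)/2)$.
We obtain $t$ and an index $j$ with $t_j=1$.
Writing $v=v^{(j)}$, we have
\begin{equation}\label{eq:rel}
\omega\Big(\sum_lg_{jl}^{v_l}+P(t)+Z_0,\ \sum_lg_{jl}^0+P(-t)+Z_0\Big)\le E,
\qquad P(t)=\sum_{i\ne j}G_i^{v^{(i)}}\Big(\frac{S(1+t_i)}2\Big).
\end{equation}
Some index $j$ is selected for at least a fraction $1/(m+1)$ of the choices.
By averaging, we can fix $(v^{(i)})_{i\ne j}$ so that $j$ is selected for at least $2^K/(m+1)$ values of $v$.
This fixes the function $P$.

Divide $[-1,1]^m$ into $N^m$ cubes of side $2/N$, where $N=2mSn^2\le2Kn^4$.
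Since $K\le32n^2$,
\[
\log\big((m+1)N^m\big)\le m(2+\log K+4\log n)\le13m\log n<K.
\]
So there are $v\ne v'$, both selecting $j$, whose parameters $(t_i)_{i\ne j}$ and $(t'_i)_{i\ne j}$ lie in the same cube.
Then $d_M(P(t),P(t'))$ and $d_M(P(-t),P(-t'))$ are at most $mS\gamma/N=\gamma n^{-2}/2$.
Using~\eqref{eq:rel} for $v$ and for $v'$ gives
\begin{equation}\label{eq:rel2}
\omega\Big(\sum_lg_{jl}^{v_l}+P(t)+Z_0,\ \sum_lg_{jl}^{v'_l}+P(t)+Z_0\Big)\le2E+\gamma n^{-2}.
\end{equation}
By the symmetry of~\eqref{eq:rel2}, we may assume $v_p=1$ and $v'_p=0$ for some $p$.
We show that $g_{jp}$ is nearly spanned.

Round each of the $m$ parameters $S(1+t_i)/2$ in $P(t)$ to a nearest multiple of $1/2$.
In each of the $m$ tuples, this displaces one entry by at most $\gamma/4$ and leaves the others fixed.
Let $a^0$ consist of these $m$ entries before rounding, and $a^1$ of the same entries after rounding.
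The rounded multiset $\bar P=P(t)-a^0+a^1$ is contained in the sum of the traces, so $a^1\le\bar P$ and $\bar P+Z_0\le Q$.
Add $Q-\bar P-Z_0$ and $\sum_{l\ne p}g_{jl}^{1-v_l}$ to both arguments in~\eqref{eq:rel2}.
The result is~\eqref{eq:near} for $g=g_{jp}$, with $c_l=v'_l-v_l$ for $l\ne p$.
\end{proof}

\begin{lemma}\label{lem:work}
Let $L\ge1$ be an integer. Let $\pi$ be a finitely supported probability distribution on moves of size $s\le n$ and length at most $\gamma$.
There is a workspace $W$ with at most $k$ counters, all of size $s$, and a reserve of size $O(mk(s+Lm))$, such that
\[
\mathbb E_{g\sim\pi}\,\mathrm{err}_W(g)\le e_L(\gamma):=(2^{L+1}-2)E+\gamma\,(4n^{-2}+m2^{-L}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: nearly spanning most moves.}
Draw $2m+2$ lists of $2K$ moves each, all independently from $\pi$.
To each position in these lists associate a workspace.
Its counters are the other $2K-1$ moves of the same list.
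Its reserve consists of the traces of all moves in the other lists and $(m+1)Ks$ copies of $o$.
Call the position \emph{good} if this workspace nearly spans the move at that position, and \emph{bad} otherwise.

If $m+1$ lists each had $K$ bad positions, Lemma~\ref{lem:count} applied to those positions would show that one of them is good.
Hence at least $m+2$ lists have more than $K$ good positions, and at least a quarter of all positions are good.
By symmetry, the first position is good with probability at least $1/4$.
Its workspace is independent of its move.
So some fixed workspace with fewer than $2K$ counters and a reserve of size $O(mKs)$ nearly spans a set of moves of $\pi$-measure at least $1/4$.

Repeat this with $\pi$ conditioned on the moves that are not yet nearly spanned, for $R$ rounds or until none remain.
Concatenate the counters and add the reserves.
We get a workspace $W_1$ with at most $k$ counters and a reserve of size $O(mks)$.
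It nearly spans all moves outside a set of measure at most $(3/4)^R\le n^{-3}$.

\emph{Step 2: compensating the auxiliary moves.}
We use induction on $L$.
Choose $c$ and $a$ as in~\eqref{eq:near} for each nearly spanned move $g$.
Let $\pi'$ be the law of $a$ when $g\sim\pi$ is conditioned on being nearly spanned.
It is supported on moves of size $m$ and length at most $\gamma/4$.
There is a workspace $W_2$ with
\[
\mathbb E_{a\sim\pi'}\,\mathrm{err}_{W_2}(a)\le e_{L-1}(\gamma/4).
\]
For $L=1$ the empty workspace will do, because $m\gamma/4\le e_0(\gamma/4)$.
For $L>1$ we use the induction hypothesis.

Let $W$ be $W_1$ with $W_2[0]$ added to its reserve.
For a nearly spanned $g$, let $c'$ attain $\mathrm{err}_{W_2}(a)$, and consider the chain
\begin{align*}
g^1+W_1[0]+W_2[0]&\ \longrightarrow\ g^1+W_1[0]-a^1+a^0+W_2[c']\\
&\ \longrightarrow\ g^0+W_1[c]-a^1+a^0+W_2[c']\ \longrightarrow\ g^0+W_1[c]+W_2[0].
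\end{align*}
The first and last steps each have $\omega$-length at most $\mathrm{err}_{W_2}(a)$, and the middle step is bounded by~\eqref{eq:near}.
The moves that are not nearly spanned contribute at most $n^{-3}s\gamma\le\gamma n^{-2}$ to the expectation.
Therefore
\[
\mathbb E\,\mathrm{err}_W(g)\le2E+2\gamma n^{-2}+2e_{L-1}(\gamma/4)=e_L(\gamma).
\]
The top level contributes $O(mks)$ elements to the reserve, and each of the $L-1$ lower levels contributes $O(m^2k)$.
\end{proof}

\subsubsection{Linear combinations of exchanges}
Fix an integer $L$ with $1\le L\le\lceil3\log n\rceil$ and a power of two $b=2^h$ with $32m^2\le b\le n$. Put
\[
\delta=2^{L+1}E+4n^{-2}+m2^{-L},\qquad\tau=6\delta\log n.
\]
Then $E\le\tau$ and $(4h+2)\delta\le\tau$.
A \emph{block} is a multiset of size $b$.
The next lemma allows exchanges of blocks to be combined with real coefficients, whether or not the blocks occur in the input.

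\begin{lemma}\label{lem:linear}
Let $X,Y\in\cS_n(\Omega)$.
Suppose that $X-Y=\sum_j\lambda_j(A_j-B_j)$ as functions on $\Omega$, where the sum is finite, $\lambda_j\ge0$, and $A_j,B_j$ are blocks. Then
\[
|f(X)-f(Y)|\le\sum_j\lambda_j\big(\omega(A_j,B_j)+\tau\big)+\frac{2\tau n}b+O(k^2b).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: making room.}
Let $H=8k+5$.
The bound on the reserve in Lemma~\ref{lem:work}, for $s=b$, is $O(k^2b)$ and does not depend on $\pi$.
Let $D=O(k^2b)$ be an integer that exceeds this bound by at least $2Hkb+2b$.
The claim is trivial if $n<D+b$.
Otherwise put $T=\lfloor(n-D)/b\rfloor$ and write
\[
X=X_1+\dots+X_T+X',\qquad Y=Y_1+\dots+Y_T+Y',
\]
where $X_t,Y_t$ are blocks and $D\le|X'|=|Y'|<D+b$.
Pad $X'$ and $Y'$ with equally many copies of $o$, and write $Y'-X'$ as a sum of $T'=\lceil|X'|/b\rceil$ differences of blocks.
Append these to the pairs $(A_j,B_j)$ with coefficient $1$.
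This increases $\sum_j\lambda_j\omega(A_j,B_j)$ by at most $T'b=O(k^2b)$.
With the enlarged list,
\begin{equation}\label{eq:identity}
\sum_{t=1}^T(X_t-Y_t)=\sum_j\lambda_j(A_j-B_j).
\end{equation}
Put $\Lambda=T+\sum_j\lambda_j$ for this list.
Since $T+T'\le2n/b$, it suffices to prove
\begin{equation}\label{eq:goal}
|f(X)-f(Y)|\le\sum_j\lambda_j\omega(A_j,B_j)+\tau\Lambda+2(D+b).
\end{equation}

\emph{Step 2: an identity between formal symbols.}
Work in the real vector space with one basis vector $[\beta]$ for each block $\beta$.
A \emph{splitting} is a vector $2[\beta]-[2\cdot\beta']-[2\cdot\beta'']$, where $\beta=\beta'+\beta''$ and $|\beta'|=|\beta''|=b/2$.
Halve a block $\beta$ repeatedly, and let $\beta_{\ell,i}$ be the block consisting of $2^\ell$ copies of the $i$-th piece at level $\ell$.
Telescoping gives
\[
[\beta]-\frac1b\sum_{x\in\beta}[b\cdot x]=\sum_{\ell=0}^{h-1}\sum_{i=1}^{2^\ell}2^{-\ell-1}\big(2[\beta_{\ell,i}]-[\beta_{\ell+1,2i-1}]-[\beta_{\ell+1,2i}]\big).
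\]
The right side is a combination of splittings of total weight $h/2$.
The expression $\frac1b\sum_{x\in\beta}[b\cdot x]$ is linear in the multiplicity function of $\beta$, so these terms cancel when we substitute into~\eqref{eq:identity}.
Hence
\begin{equation}\label{eq:formal}
\sum_t\big([X_t]-[Y_t]\big)=\sum_j\lambda_j\big([A_j]-[B_j]\big)+\sum_i\mu_is_i,
\end{equation}
where each $s_i$ is a splitting or its negative, $\mu_i\ge0$, and $\sum_i\mu_i=h\Lambda$.

\emph{Step 3: choosing the workspace.}
Define a measure $\nu$ on blocks by adding the following masses.
Each $X_t$ and $Y_t$ receives mass $1$, and each $A_j$ and $B_j$ receives mass $\lambda_j$.
The blocks $\beta$, $2\cdot\beta'$ and $2\cdot\beta''$ of $s_i$ receive masses $2\mu_i$, $\mu_i$ and $\mu_i$.
The total mass is $(4h+2)\Lambda$.

Regard a block $\beta$, in any fixed order, as the move $(b\cdot o,\beta)$, and apply Lemma~\ref{lem:work} with $\gamma=1$ to the normalization of $\nu$.
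Adding arbitrary counters of size $b$ if necessary, we get a workspace with counters $g_1,\dots,g_k$ and reserve $Q$.
Let $e(\beta)$ be the error of $\beta$, and let $c(\beta)\in\{-1,0,1\}^k$ attain it. Then
\begin{equation}\label{eq:totalerr}
\int e\,d\nu\le(4h+2)\Lambda\delta\le\tau\Lambda.
\end{equation}
For $z\in\Z^k$ with $\|z\|_\infty\le H$, let
\[
I[z]=Q+\sum_{i=1}^k\big((H-z_i)\cdot g_i^0+(H+z_i)\cdot g_i^1\big).
\]
Its size does not depend on $z$ and is at most $D-2b$.
If $\|z\|_\infty\le H-1$, then $W[0]\le I[z]$ and $I[z]-W[0]+W[c]=I[z+c]$. Thus
\begin{equation}\label{eq:basic}
\omega\big(\beta+I[z],\ b\cdot o+I[z+c(\beta)]\big)\le e(\beta)\qquad\text{whenever }\|z\|_\infty\le H-1.
\end{equation}

Say that $r\in\Z^k$ with $\|r\|_\infty\le4$ has \emph{price} $\theta\ge0$ if
\[
\omega\big(2b\cdot o+I[z],\ 2b\cdot o+I[z\pm r]\big)\le\theta\qquad\text{for both signs and all }\|z\|_\infty\le8k.
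\]
Extend $c$ linearly to the formal symbols.
The vector $c(A_j)-c(B_j)$ has price $e(A_j)+e(B_j)+\omega(A_j,B_j)$.
Indeed, use~\eqref{eq:basic} backwards to turn $b\cdot o$ into $B_j$, exchange $B_j$ for $A_j$, and use~\eqref{eq:basic} to turn $A_j$ into $b\cdot o$.
The image of a splitting has price $2e(\beta)+e(2\cdot\beta')+e(2\cdot\beta'')$.
Indeed, turn $2b\cdot o$ into $2\cdot\beta'+2\cdot\beta''$, which is the same multiset as $\beta+\beta$, and turn the two copies of $\beta$ back into $2b\cdot o$.
In both cases, interchanging the two sides gives the other sign.
Each chain uses~\eqref{eq:basic} at most four times, so the counter vector always has norm at most $8k+4=H-1$.

\emph{Step 4: rounding and ordering.}
Put $u_t=c(X_t)-c(Y_t)$.
Applying $c$ to~\eqref{eq:formal} gives $\sum_tu_t=\sum_\alpha y_\alpha r_\alpha$, where $y_\alpha\ge0$ and $r_\alpha$ has price $\theta_\alpha$.
By the definition of $\nu$ and~\eqref{eq:totalerr},
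\begin{equation}\label{eq:budget}
\sum_t\big(e(X_t)+e(Y_t)\big)+\sum_\alpha y_\alpha\theta_\alpha\le\sum_j\lambda_j\omega(A_j,B_j)+\tau\Lambda.
\end{equation}
Minimize $\sum_\alpha y_\alpha\theta_\alpha$ over $y\ge0$ subject to the $k$ equations $\sum_\alpha y_\alpha r_\alpha=\sum_tu_t$.
This linear program has a basic optimal solution, so we may assume that at most $k$ of the $y_\alpha$ are nonzero.

Form a list consisting of the vectors $u_t$ and of $\lfloor y_\alpha\rfloor$ copies of each $-r_\alpha$.
Its members have $\ell_\infty$-norm at most $4$, and its sum $z^*=\sum_\alpha(y_\alpha-\lfloor y_\alpha\rfloor)r_\alpha$ has norm at most $4k$.
Append $k$ copies of $-z^*/k$, order the result by the Steinitz lemma, and delete the appended vectors.
The original list is now ordered so that all partial sums have norm at most $8k$.

Start from $X_1+\dots+X_T+I[0]$, filled up to $n$ elements with copies of $o$. There are at least $2b$ such copies.
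Process the list in order.
For $u_t$, use~\eqref{eq:basic} twice to replace $X_t+I[z]$ by $Y_t+I[z+u_t]$, which changes $f$ by at most $e(X_t)+e(Y_t)$.
For $-r_\alpha$, replace $I[z]$ by $I[z-r_\alpha]$, which changes $f$ by at most $\theta_\alpha$.
We end at $Y_1+\dots+Y_T+I[z^*]$ with the same filling.
The first and last multisets differ from $X$ and $Y$, respectively, in at most $D+b$ elements.
Together with~\eqref{eq:budget}, this proves~\eqref{eq:goal}.
\end{proof}

\subsubsection{Extraction of \texorpdfstring{$m$}{m} features}
Let $\cL$ be the set of all functions $\psi\colon\Omega\to\R$ such that $\psi(o)=0$ and
\[
|\psi(A)-\psi(B)|\le\omega(A,B)+\tau\qquad\text{for all blocks }A,B.
\]
Taking $A=b\cdot x$ and $B=b\cdot y$ gives
\begin{equation}\label{eq:rough}
|\psi(x)-\psi(y)|\le\|x-y\|_2+\tau/b.
\end{equation}
So $\cL$ is uniformly bounded. It is also closed under pointwise limits, and hence compact in the topology of pointwise convergence.

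For a finitely supported $v\colon\Omega\to\R$ with sum zero, let $p(v)$ be the infimum of $\sum_j\lambda_j(\omega(A_j,B_j)+\tau)$ over all representations $v=\sum_j\lambda_j(A_j-B_j)$ as in Lemma~\ref{lem:linear}.
Such representations exist, using the blocks $b\cdot x$, and $p$ is a seminorm.
Given $X$ and $Y$, the Hahn--Banach theorem provides a linear functional $\ell$ with $|\ell|\le p$ and $\ell(X-Y)=p(X-Y)$.
The function $\psi(x)=\ell(\mathbf 1_{\{x\}}-\mathbf 1_{\{o\}})$ lies in $\cL$ and satisfies $\psi(X)-\psi(Y)=p(X-Y)$.
By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:dual}
|f(X)-f(Y)|\le\sup_{\psi\in\cL}|\psi(X)-\psi(Y)|+\frac{2\tau n}b+O(k^2b)\qquad\text{for all }X,Y\in\cS_n(\Omega).
\end{equation}
The workspace depended on $X$ and $Y$, but the family $\cL$ does not.

\begin{lemma}\label{lem:rank}
Let $\sigma=128m^2\tau/b$.
There are $\psi_1,\dots,\psi_m\in\cL$ such that every $\psi\in\cL$ is uniformly within $2\sigma$ of a combination $\sum_l\alpha_l\psi_l$ with $|\alpha_l|\le1$ for all $l$.
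\end{lemma}

\begin{proof}
Let $V_j$ be the supremum of $|\det(\psi_l(x_i))_{i,l\le j}|$ over $x_i\in\Omega$ and $\psi_l\in\cL$, and let $V_0=1$.
We first show that $V_{m+1}\le\sigma V_m$.
Choose $x_0,\dots,x_m$ and a map $\Psi\colon\Omega\to\R^{m+1}$ with coordinates in $\cL$ such that the matrix with rows $\Psi(x_i)$ has determinant at least $V_{m+1}/2$ in absolute value.
Put $q=\lfloor b/(2m+2)\rfloor$, so that $q\ge8m$ and $q\ge b/(8m)$.

Let $\Gamma(t)$ be the concatenation of the paths of the moves $(q\cdot o,\ q\cdot x_i)$ at the parameters $q(1+t_i)/2$.
Apply Lemma~\ref{lem:bu}, and pad with copies of $o$.
We obtain blocks $A,B$ with $\omega(A,B)\le E$ and an index $j$ such that
\[
\Psi(A)-\Psi(B)=q\,\Psi(x_j)+\sum_{i\ne j}\big(n_i\Psi(x_i)+\Psi(y_i)-\Psi(y'_i)\big).
\]
Here the $n_i$ are integers, and $y_i,y'_i$ are the entries in transit on the $i$-th path at $t$ and $-t$, or $o$ if there are none.
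By the definition of $\cL$, this vector has $\ell_\infty$-norm at most $E+\tau\le2\tau$.
Put it in place of the row $\Psi(x_j)$.
By multilinearity, the new determinant has absolute value at least $(q/2-2m)V_{m+1}\ge qV_{m+1}/4$.
By expansion along that row, it has absolute value at most $2\tau(m+1)V_m$.
This gives $V_{m+1}\le\sigma V_m$.

Let $j\le m$ now be the largest index with $V_j>0$, so that $V_{j+1}\le\sigma V_j$.
Choose $x_1,\dots,x_j$ such that the maximum of $|\det(\psi_l(x_i))|$ over $\psi_1,\dots,\psi_j\in\cL$ is at least $V_j/2$.
Take $\psi_1,\dots,\psi_j$ attaining this maximum, and set $\psi_l=0$ for $l>j$.
For $\psi\in\cL$, choose $\alpha_1,\dots,\alpha_j$ so that $\psi-\sum_l\alpha_l\psi_l$ vanishes at $x_1,\dots,x_j$.
Cramer's rule and maximality give $|\alpha_l|\le1$.
At any $x\in\Omega$, this difference is the ratio of the determinant bordered by $x$ and $\psi$ to the chosen determinant.
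Its absolute value is therefore at most $2V_{j+1}/V_j\le2\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Define $\phi_l(x)=\inf_{y\in\Omega}(\psi_l(y)+\|x-y\|_2)$.
This function is $1$-Lipschitz, and $\psi_l-\tau/b\le\phi_l\le\psi_l$ by~\eqref{eq:rough}.
Combining~\eqref{eq:dual} with Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:final}
|f(X)-f(Y)|\le\|\phi(X)-\phi(Y)\|_1+\Delta,\qquad\Delta=O\Big(\frac{m^2\tau n}b+k^2b\Big).
\end{equation}
Subtracting the constant $\phi(o)$ from $\phi$ does not affect this inequality.
The readout
\[
\rho(z)=\inf_{Y\in\cS_n(\Omega)}\big(f(Y)+\|z-\phi(Y)\|_1\big)
\]
is $1$-Lipschitz for the $\ell_1$-norm, and $f(X)-\Delta\le\rho(\phi(X))\le f(X)$.
We assumed $b\le n$, but for $b>n$ the bound in~\eqref{eq:final} is achieved by a constant readout.
So $b$ may be any power of two that is at least $32m^2$.

If $E=0$, take $L=\lceil3\log n\rceil$ and $b<64m^2$.
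Then $\delta\le5n^{-2}$, and $\Delta=O(k^2m^2)=O((m\log n)^4)$.

In general take $L=1$, so that $1\le\tau=O((E+m)\log n)$.
Let $b$ be the smallest power of two that is at least $\max(32m^2,\ m\sqrt{\tau n}/k)$.
Then $\Delta=O(mk\sqrt{\tau n}+m^2k^2)$.
If $mk\le\sqrt n$, the second term is at most the first.
Otherwise the first term exceeds $n$ and a constant readout suffices.
In both cases we obtain the error $O(mk\sqrt{\tau n})=O(m^2(\log n)^{5/2}\sqrt{(E+m)n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}\label{app:max}
The balls of radius $1/4$ around a maximal $1/4$-separated subset of $\Omega$ cover $\Omega$.
By comparing volumes, this subset has at least $2^d$ points.
Choose $2^d$ of them, call them \emph{sites}, and label them $p_z$ with $z\in\mathbb F_2^d$.
Put
\[
u(x)=\Big(\frac1{16}-\min_z\|x-p_z\|_2\Big)^+,\qquad U(X)=\min_{x\in X}u(x).
\]
If $u(x)>0$, then $x$ has a unique nearest site, and we give $x$ the label of that site.
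If $U(X)>0$, let $V(X)$ be the $\mathbb F_2$-span of the labels of the elements of $X$.
Define
\[
F(X)=U(X)\cdot(\dim V(X)\bmod2),
\]
with $F(X)=0$ when $U(X)=0$.

The function $U$ is $1$-Lipschitz for $d_H$.
If $U(X)U(Y)=0$, or if $X$ and $Y$ have the same set of labels, then $|F(X)-F(Y)|\le|U(X)-U(Y)|$.
Otherwise $d_H(X,Y)\ge1/4-2/16$, which exceeds the range $1/16$ of $F$.
So $F$ is $1$-Lipschitz for $d_H$.

(1) Assign distinct unit vectors $\iota(V)\in\R^2$ to the finitely many subspaces $V$ of $\mathbb F_2^d$.
Represent $X$ by the state $U(X)\iota(V(X))$, which is $0$ if $U(X)=0$.
The state determines $F(X)$, and the state of a single element depends continuously on that element.
The state of a union is given by
\[
\big(U\iota(V),\ U'\iota(V')\big)\mapsto\min(U,U')\,\iota(V+V').
\]
This operation is commutative, associative and idempotent.
It is continuous on its compact domain, so it extends continuously to $\R^2\times\R^2$ by Tietze's theorem.

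Alternatively, let $\iota(V)\in\{0,1\}^{d^2+1}$ consist of a $1$ followed by the reduced row echelon matrix of $V$, padded with zero rows.
Consider two states $U\iota(V)$ and $U'\iota(V')$ at $\ell_\infty$-distance $\zeta$.
Then $|U-U'|\le\zeta$.
If $V\ne V'$, we also have $\min(U,U')\le\zeta$, and so $\max(U,U')\le2\zeta$.
In both cases, merging the two states with a common third state gives results at distance at most $2\zeta$.

(2) Let $\xi$ be a nonzero linear form on $\mathbb F_2^d$, and let $\xi(z)=1$.
There are $(2^d-1)2^{d-1}$ such pairs $(\xi,z)$.
Take two multisets of $n$ sites whose sets of labels are $\ker\xi$ and $\ker\xi\cup\{z\}$.
Their values of $F$ differ by $1/16$, so their max-pooled vectors differ.
Hence some coordinate $\phi_l$ \emph{detects} $(\xi,z)$, meaning that $\phi_l(p_z)>\phi_l(p_y)$ for all $y\in\ker\xi$.

Fix $l$, and order the labels $z_1,z_2,\dots$ so that $\phi_l(p_{z_t})$ is nonincreasing.
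If $\phi_l$ detects $(\xi,z_t)$, then $\xi(z_1)=\dots=\xi(z_t)=1$.
These $t$ distinct vectors span a space of dimension at least $\log t$, so at most $2^d/t$ forms satisfy these equations.
One coordinate therefore detects at most $2^d\sum_{t\le2^d}1/t\le2^d(d+1)$ pairs.
It follows that the width is at least $(2^d-1)/(2d+2)$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
In parts (1) and (3) we use the ball and the sites of Appendix~\ref{app:max}.
The feature map of a normalized model of width $w$ takes values in a cube of side $1$.
So if $d$ is large enough in terms of $w$, then for every such model there are two distinct sites $p,p'$ with nonzero labels and
\begin{equation}\label{eq:pigeon}
\|\phi(p)-\phi(p')\|_1\le1/32.
\end{equation}

(1) Divide the function of Theorem~\ref{thm:max} by $n$.
The result is $1$-Lipschitz for EMD because $d_H\le n\,d_{\mathrm{EMD}}$, and it is computed exactly with width $2$.
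Its values at $n\cdot p$ and $(n-1)\cdot p+1\cdot p'$ are $1/(16n)$ and $0$.
By~\eqref{eq:pigeon}, the outputs of the model on these multisets differ by at most $1/(32n)$.
The error is therefore at least $1/(64n)$.

(2) Put $\epsilon=\sqrt{2\eta}$. Then $\epsilon\le1/4$, and $\epsilon n\ge1$ if $C'\ge1$.
In $\R^3$ with coordinates $(u,v,w)$, let $\Omega_0$ be the convex hull of
\[
P_0=(0,1,0),\quad P_u=(1,1,0),\quad P_v=(0,2,0),\quad P_w=(0,1,1),\quad P_*=(1,0,0).
\]
Its diameter is less than $3$.
On $\Omega_0$ all coordinates are nonnegative, $w\le1$ and $u+v\ge1$.
For a probability measure with mean $(\bar u,\bar v,\bar w)$, define
\[
F_0=\min\big((\epsilon-\bar u)^+,\ \epsilon\bar w\big)+(\epsilon-\bar v)^+.
\]
This function is $2$-Lipschitz for EMD.
Scaling the domain by $1/3$ and the values by $1/6$ gives the required $\Omega$ and $F$.
It suffices to compute $F_0$ within $3\epsilon^2=6\eta$ with width $2$, and to show that every $\NNmean$ of width $2$ with $O(1)$-Lipschitz $\phi$ and $\rho$ has error at least $\epsilon/24-O(1/n)$.

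\emph{The network.}
Let $U$ and $V$ be the running sums of $u/n$ and $v/n$.
The network stores $(U,V)$ until it has read $j_0=\lceil2\epsilon n\rceil$ elements.
From then on $U+V\ge2\epsilon$, so at most one of $(\epsilon-U)^+$ and $(\epsilon-V)^+$ is positive.
Both are determined by $a=(\epsilon-U)^+-(\epsilon-V)^+$.
The network switches to the state $(a,W)$, with $W=0$ initially, and updates it by
\[
a\leftarrow(a^+-u/n)^+-((-a)^+-v/n)^+,\qquad W\leftarrow W+w/n.
\]
It outputs $\min(a^+,\epsilon W)+(-a)^+$.
At the end $|W-\bar w|\le j_0/n\le3\epsilon$, so the error is at most $3\epsilon^2$.

\emph{The lower bound.}
Any three vectors in $\R^2$ are linearly dependent.
So there is $t=(t_u,t_v,t_w)$ with $\|t\|_\infty=1$ such that $\int\phi\,d\chi=0$, where
\[
\chi=\epsilon t_u(\delta_{P_u}-\delta_{P_0})+t_v(\delta_{P_v}-\delta_{P_0})+t_w(\delta_{P_w}-\delta_{P_0})
\]
and $\delta_P$ is the unit mass at $P$.
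Adding $\chi$ to a measure changes its mean by $(\epsilon t_u,t_v,t_w)$.
We construct probability measures $\mu_\pm$ that differ by a multiple of $\chi$ and satisfy $|F_0(\mu_+)-F_0(\mu_-)|=\epsilon/12$.

If $|t_v|=1$, let $\mu$ have mass $\epsilon/8$ at each of $P_0,P_u,P_v,P_w$ and the remaining mass at $P_*$.
Put $\mu_\pm=\mu\pm\epsilon\chi/24$.
Then $\bar u\ge\epsilon$ for both measures, and $F_0(\mu_\pm)=3\epsilon/8\mp\epsilon t_v/24$.

Otherwise let $\mu$ have masses $\alpha\epsilon$, $1/8$ and $1/2$ at $P_u$, $P_v$ and $P_w$, and the remaining mass at $P_0$.
Here $\alpha=3/4$ if $|t_u|=1$, and $\alpha=1/4$ in the remaining case $|t_w|=1$.
Put $\mu_\pm=\mu\pm\chi/24$.
Then $\bar v\ge1$, and
\[
F_0(\mu_\pm)=\epsilon\min\big(1-\alpha\mp t_u/24,\ 1/2\pm t_w/24\big).
\]
The minimum is the first entry when $\alpha=3/4$ and the second when $\alpha=1/4$, as required.

In every case $\mu_+$ and $\mu_-$ have the same mean feature vector, so the error at one of them is at least $\epsilon/24$.
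Rounding its five masses to multiples of $1/n$ changes $F_0$ and the model by $O(1/n)$.
For $C'$ large enough, this proves the claim.

(3) Let $m=2\kappa$, and take $d$ large enough that~\eqref{eq:pigeon} holds and $2^d>\kappa$.
Let $B(x)$ be the vector with entries $(1/8-\|x-p_z\|_2)^+$, indexed by $z\in\mathbb F_2^d$.
At most one entry is nonzero.
The function $F(X)=\|B(X)\|_\infty/n$ is $1$-Lipschitz for EMD.

Start with $s_0=0$.
Let $\theta_i$ be the $(\kappa+1)$-st largest entry of $s_{i-1}+B(x_i)$, and set $s_i=(s_{i-1}+B(x_i)-\theta_i)^+$ entrywise.
This update is continuous, and $s_i$ has at most $\kappa$ nonzero entries.
Step $i$ removes total mass at least $(\kappa+1)\theta_i$, so $\sum_i\theta_i\le n/(8(\kappa+1))$.
Each entry of $s_n$ is within $\sum_i\theta_i$ of the corresponding entry of $B(X)$.
Hence $\|s_n\|_\infty/n$ is within $1/(4m)$ of $F(X)$.

A $2\kappa\times2^d$ Vandermonde matrix with distinct nodes is injective on vectors with at most $\kappa$ nonzero entries.
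It is therefore a homeomorphism from the compact set of such vectors with entries in $[0,n]$ onto a subset of $\R^m$.
Transporting the update by this map and extending it by Tietze's theorem gives a recurrent network of width $m$.

Finally, $F(n\cdot p)=1/8$ and $F(\frac n2\cdot p+\frac n2\cdot p')=1/16$.
By~\eqref{eq:pigeon}, the outputs of the model on these two multisets differ by at most $1/64$.
Its error is therefore at least $3/128>1/64$. \qed

\end{document}
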